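\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{booktabs}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\gn}[1]{\|#1\|_{2,1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact Error Exponents for Noisy Sparse Group Inductive Matrix Completion with Orthogonal Sign Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Error Exponents for Sparse Group Inductive Matrix Completion}
\institute{}
\maketitle

\begin{abstract}
We study inductive matrix completion in which side features are selected by penalizing the two factors of the parameter matrix. The known guarantee for the group-lasso version of this method decays as $m^{-1/2}$ in the number $m$ of observations and is logarithmic in the number $d$ of features. We determine the best exponent of $m$ among bounds on the mean squared error that are polylogarithmic in $d$. The model has uniform sampling, orthogonal $\pm1$ features, Gaussian noise and squared loss. The worst case is taken over targets with fixed bounds on sparsity, norm and rank, the rank bound being at least two. For the norm-constrained estimator with ideal radii the exponent is exactly $2/3$. No penalty that is convex in each factor and is a symmetric function of each factor's row norms has a larger exponent, even if the penalty and the fixed point of alternating minimization are chosen with hindsight. For global minimizers of the group-lasso penalized objective, with the best tuning, the exponent is exactly $1/3$. Entrywise thresholding attains exponent $1$ in the same model.
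\end{abstract}

\section{Introduction}
\label{sec:intro}
Inductive matrix completion predicts the entries of a partially observed matrix from features of its rows and columns~\cite{Xu2013,Jain2013}. The prediction is a bilinear form $x^\T Wy$, and the parameter matrix is usually kept in the factored form $W=UV^\T$. When most features are irrelevant, one wants the error to be governed by the number of relevant ones.

Nazarov, Shirokikh, Burkina, Fedonin and Panov~\cite{Nazarov2018} proposed to select features by a group-lasso penalty on the rows of $U$ and $V$ (SGIMC). Their algorithm alternates between the factors of a penalized objective. Their theory concerns a constrained problem, presented as equivalent to the penalized one. For a Lipschitz loss and perfect features it bounds the risk by a multiple of $B\sqrt{\ln d/m}$, where $B$ is the product of the group norms of the true factors. They name minimax bounds and globally convergent algorithms as directions for further work.

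In sparse linear regression, a bound of this kind improves to order $\ln d/m$ when the loss is quadratic and the features are well conditioned. We show that the analogous improvement for SGIMC stops at $m^{-2/3}$, and that the obstacle is shared by a large class of penalties on the factors. We use Gaussian noise and squared loss, as in the synthetic experiments of~\cite{Nazarov2018}, with uniform sampling and orthogonal $\pm1$ features. Let $\sigma$ be the noise level, let the target have rank at most $r$ and use $s_1$ row features and $s_2$ column features, and put $D=rs_1s_2$ and $\tau=\sigma\sqrt{\ln d/m}$. The contributions are as follows.
\begin{itemize}
\item We find the worst-case squared error of the constrained estimator with ideal radii, up to absolute constants. For $r\ge2$, $d\ge m^{0.6}$ and $8\tau\le B\le\sigma$, it is $\min\{B\tau,(B^2D\tau^4)^{1/3}\}$. So the order $B\tau$ is correct while $D\tau\ge B$, and afterwards the error decays as $m^{-2/3}$.

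\item We prove a lower bound for all fixed points of alternating minimization, simultaneously for all penalties that are convex in each factor and symmetric in its row norms. It applies when $r\ge2$ and $m$ exceeds $d^2\ln^2d$ times a factor depending on the assumed rank and on $\sigma/B$. It rules out any worst-case bound $\mathrm{polylog}(d)\,m^{-\alpha}$ with $\alpha>2/3$ for these methods.

\item We show that under noise the penalized problem is not equivalent to the constrained one. For its global minimizers the best exponent in such a bound is $1/3$, which is below even the $1/2$ of the known guarantee.
\end{itemize}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:problem} describes the model and the estimators, and Section~\ref{sec:induced} studies the penalty that the group norms induce on $W$. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} lists what remains open. The theorems are proved in the appendix.

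\subsection{Related work}
\label{sec:related}
The first guarantees for inductive matrix completion~\cite{Xu2013,Jain2013} do not involve feature selection. Nor do the recent analyses of the noisy problem~\cite{Ledent2022,Yang2026}, whose bounds grow polynomially with the number of features. Fast rates that exploit sparsity have been obtained by combinatorial penalized likelihood~\cite{Soni2016} and, for related sparse low-rank models, by hard thresholding from a good initial point~\cite{Yu2018}. For the estimators of~\cite{Nazarov2018} we know of no published lower bound and no published rate faster than $m^{-1/2}$.

The paper~\cite{Oymak2015} shows that combinations of convex penalties on $W$ cannot fully exploit sparsity and low rank together in exact recovery. Convex penalties on the factors escape that result, which is one motivation for the methods of~\cite{Fornasier2018,Maly2021}. The loss that we exhibit is in the exponent of $m$, and it occurs already for a target with two nonzero entries.

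The closest lower bounds are those of~\cite{Foygel2011} for the Lasso and of~\cite{Zhang2017} for all coordinate-separable penalties in linear regression. From the latter we take the idea of treating a whole class of penalties with data-dependent tuning. These bounds rely on strongly correlated designs, and for nonconvex objectives~\cite{Zhang2017} bounds the error of the worst local minimum, or of the one reached by local descent. Our features are orthogonal and our bound covers the best local minimum.

It is known that a penalty of lower degree of homogeneity than the model creates a local minimum at the origin~\cite{Haeffele2015}, and that penalized and constrained forms of nonconvex problems can have different solutions~\cite{Yukawa2016}. Theorem~\ref{thm:pen} measures the statistical cost of these effects for SGIMC.

\section{Penalizing the factors under noise}
\label{sec:problem}
Let $X\in\{\pm1\}^{n_1\times d}$ and $Y\in\{\pm1\}^{n_2\times d}$ satisfy $X^\T X=n_1I$ and $Y^\T Y=n_2I$. Columns of a Hadamard matrix give one example, and the list of all $2^d$ sign vectors gives another. Our lower bounds hold for every such pair. The target is $M=XW_0Y^\T$, and we observe
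\[
M_\omega=x_\omega^\T W_0y_\omega+\sigma\xi_\omega,\qquad \omega=1,\dots,m .
\]
Here $\sigma>0$, the vectors $x_\omega$ and $y_\omega$ are uniformly random rows of $X$ and $Y$, the $\xi_\omega$ are standard Gaussian, and all of these are independent. The empirical loss and the error are
\begin{align*}
L(W)&=\frac1{2m}\sum_\omega(M_\omega-x_\omega^\T Wy_\omega)^2,\\
\err(W)&=\frac{1}{n_1n_2}\|XWY^\T-M\|_F^2=\|W-W_0\|_F^2 .
\end{align*}

For $U,V\in\RR^{d\times k}$ with rows $u_i,v_j$, let $\gn U=\sum_i\|u_i\|_2$. The error of the pair $(U,V)$ means $\err(UV^\T)$. The penalized and constrained problems of~\cite{Nazarov2018} are
\begin{gather}
\min_{U,V}\ L(UV^\T)+\lambda_U\gn U+\lambda_V\gn V, \label{eq:pen}\\
\min_{U,V}\ L(UV^\T)\quad\text{subject to}\quad \gn U\le U_{2,1},\ \ \gn V\le V_{2,1}. \label{eq:con}
\end{gather}
Both are governed by the quantity
\[
\rho(W)=\inf\bigl\{(\gn U\gn V)^{1/2}:\ UV^\T=W\bigr\},
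\]
in which the factors may have any number of columns. We call the radii in~\eqref{eq:con} \emph{ideal} if $U_{2,1}V_{2,1}=\rho(W_0)^2$. This is the smallest product for which $W_0$ is feasible, so it is the choice that makes the bound of~\cite{Nazarov2018} strongest.

\begin{definition}
A function $R(U,V)$ with values in $[0,\infty]$ is a \emph{symmetric penalty} if it is convex in each factor separately, and is unchanged when the rows of one factor are permuted or a single row is multiplied by an orthogonal matrix. A pair $(U,V)$ with $R(U,V)<\infty$ is a \emph{blockwise minimizer} for $R$ if each factor minimizes $L(UV^\T)+R(U,V)$ when the other is held fixed.
\end{definition}
The penalty in~\eqref{eq:pen}, squared Frobenius norms, the product $\gn U\gn V$, the constraints in~\eqref{eq:con} and all sums of these are symmetric. Blockwise minimizers are the fixed points of exact alternating minimization. They include all local and global minimizers.

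Let $\WC$ be the set of $d\times d$ matrices $W_0$ with at most $s_1$ nonzero rows, at most $s_2$ nonzero columns, rank at most $r$, and $\rho(W_0)^2\le B$. We assume $r\le s_1,s_2,k\le d$, so the assumed rank $k$ may exceed the true one. We write
\[
D=rs_1s_2,\qquad \ell=\ln d,\qquad \nu=\frac{\sigma}{\sqrt m},\qquad \tau=\nu\sqrt\ell,\qquad \bar\tau=(\sigma+B)\sqrt{\frac\ell m}.
\]
The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. \emph{Throughout, $d\ge C$ and $m\ge C\ell$.} The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{\op}$ and $\|\cdot\|_*$ are the operator and nuclear norms. The matrix $U_S$ is $U$ with the rows outside $S$ set to zero.

\section{The induced penalty}
\label{sec:induced}
In this section we collect the deterministic properties of $\rho$. The main one is H\"older continuity with exponent $1/2$, which is sharp at flat block matrices.

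\subsection{Regularity}
\begin{lemma}
\label{lem:rho}
Let $W_0$ have rank at most $r$ and be supported on $S\times T$, where $|S|=s_1$ and $|T|=s_2$. Let $W,N,U,V$ be arbitrary.
\begin{enumerate}
\item[(a)] The infimum defining $\rho(W)$ is attained with $\rank W$ columns and $\gn U=\gn V$. The function $\rho$ is subadditive.
\item[(b)] $\|W\|_1\le\rho(W)^2$ and $\rho(W_0)^2\le\sqrt D\,\|W_0\|_F$.
\item[(c)] $(\gn{U_S}\gn{V_T})^{1/2}\ge\rho(W_0)-\bigl(\sqrt D\,\|U_SV_T^\T-W_0\|_F\bigr)^{1/2}$.
\item[(d)] $|\langle N,W\rangle|\le\rho(W)\bigl(\|N\|_\infty\|N\|_{\op}\|W\|_F\bigr)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Projecting the rows of one factor onto the row space of the other preserves the product and does not increase row norms. Doing this alternately gives nested row spaces, which eventually coincide. Their common dimension is then $\rank W$. Rescaling and compactness give attainment. Concatenating two balanced optimal factorizations gives subadditivity.

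(b) We have $|W_{ij}|\le\|u_i\|_2\|v_j\|_2$. The balanced factorization of $W_0$ given by its singular value decomposition, with the Cauchy--Schwarz inequality, yields $\rho(W_0)^2\le\sqrt{s_1s_2}\,\|W_0\|_*\le\sqrt D\,\|W_0\|_F$.

(c) We combine the variational form of the nuclear norm~\cite{Srebro2004} with the usual reweighting of a group norm~\cite{Bach2012}. Put $W=U_SV_T^\T$, $A=\gn{U_S}+\gn{V_T}$ and $h=(\sqrt D\|W-W_0\|_F)^{1/2}$. We may assume $h>0$. For $i\in S$ and $j\in T$ let $a_i=\|u_i\|_2+h/s_1$ and $b_j=\|v_j\|_2+h/s_2$, and write $\widetilde Z_{ij}=Z_{ij}/\sqrt{a_ib_j}$. Then
\[
\|\widetilde W\|_*\le\frac12\sum_{i\in S}\frac{\|u_i\|_2^2}{a_i}+\frac12\sum_{j\in T}\frac{\|v_j\|_2^2}{b_j}\le\frac A2 .
\]
The sum of the $r$ largest singular values is a norm, and on $\widetilde W_0$ it equals the nuclear norm. Hence
\[
\|\widetilde W_0\|_*\le\|\widetilde W\|_*+\sqrt r\,\|\widetilde W-\widetilde W_0\|_F\le A/2+h .
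\]
Write $\widetilde W_0=PQ^\T$ with $\|P\|_F^2=\|Q\|_F^2=\|\widetilde W_0\|_*$. The rows $\sqrt{a_i}\,p_i$ and $\sqrt{b_j}\,q_j$ factor $W_0$, so
\[
2\rho(W_0)\le\sum_i\sqrt{a_i}\|p_i\|_2+\sum_j\sqrt{b_j}\|q_j\|_2\le\frac{A+2h}2+\|\widetilde W_0\|_*\le A+2h .
\]
Now replace $(U,V)$ by $(\beta U,V/\beta)$ and optimize over $\beta>0$.

(d) We interpolate as in the Riesz--Thorin theorem. Take an optimal factorization of $W$ and set $f(z)=\sum N_{ij}W_{ij}(\|u_i\|_2\|v_j\|_2)^z$, summing over nonzero rows. If $\operatorname{Re}z=1/2$, the Cauchy--Schwarz inequality gives $|f(z)|\le\|N\|_\infty\|W\|_F\,\rho(W)$. If $\operatorname{Re}z=-1/2$, the matrices with rows $\|u_i\|_2^zu_i$ and $\|v_j\|_2^zv_j$ have squared Frobenius norms $\gn U$ and $\gn V$, so $|f(z)|\le\|N\|_{\op}\,\rho(W)$. Hadamard's three lines theorem bounds $|f(0)|$ by the geometric mean of the two bounds. \qed
\end{proof}

By (a) and rescaling, the product $UV^\T$ of any global minimizer of~\eqref{eq:pen} solves
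\begin{equation}
\label{eq:reduced}
\min_{\rank W\le k}\ L(W)+\lambda\rho(W),\qquad\lambda=2\sqrt{\lambda_U\lambda_V}.
\end{equation}

\subsection{Flat matrices}
Let $p=\lfloor s_1/r\rfloor$ and $q=\lfloor s_2/r\rfloor$. The \emph{flat matrix} $H$ with parameters $(r,s_1,s_2)$ has $r$ diagonal blocks of size $p\times q$, filled with the value $(rpq)^{-1/2}$, and zeros elsewhere. It has rank $r$ and $\|H\|_F=1$.

\begin{lemma}
\label{lem:flat}
Let $S\times T$ contain the support of $H$. If $\|U_SV_T^\T-\theta H\|_F\le\theta/4$, then $\gn{U_S}\gn{V_T}\ge\theta\sqrt D/8$.
\end{lemma}
\begin{proof}
In any factorization of $H$, the group norms of the two sets of rows belonging to one block have product at least $\sqrt{pq/r}$, the $\ell_1$ norm of the block. By the Cauchy--Schwarz inequality, $\rho(H)^2\ge r^2\sqrt{pq/r}=\sqrt{D_H}$, where $D_H=r\cdot rp\cdot rq\ge D/4$. Lemma~\ref{lem:rho}(c), applied on the nonzero rows and columns of $H$, gives $(\gn{U_S}\gn{V_T})^{1/2}\ge\frac12(\theta\sqrt{D_H})^{1/2}$. \qed
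\end{proof}

\section{Theoretical analysis}
\label{sec:theory}
We treat in turn the constrained problem, general symmetric penalties and the penalized problem. As a benchmark, form $m^{-1}\sum_\omega M_\omega x_\omega y_\omega^\T$ and set to zero its entries of modulus at most $4\bar\tau$. With probability at least $0.9$ this estimator has error at most $64s_1s_2\bar\tau^2$, which is of order $\ell/m$; see Appendix~\ref{sec:tools}. The slower rates below are therefore properties of the methods and not of the model.

\subsection{The constrained problem}
\begin{theorem}
\label{thm:con}
Consider problem~\eqref{eq:con} with ideal radii.
\begin{enumerate}
\item[(a)] For every $W_0\in\WC$, with probability at least $0.9$, every solution satisfies
\[
\err(UV^\T)\le C\min\bigl\{B\bar\tau,\ (B^2D\bar\tau^4)^{1/3}\bigr\}.
\]
So does every global minimizer of $L(UV^\T)+120\,\bar\tau\gn U\gn V$.
\item[(b)] Let $r\ge2$, $d\ge m^{0.6}$ and $8\tau\le B\le\sigma$. There is $W_0\in\WC$ such that, with probability at least $0.9$, every solution, and indeed every blockwise minimizer, satisfies
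\[
\err(UV^\T)\ge c\min\bigl\{B\tau,\ (B^2D\tau^4)^{1/3}\bigr\}.
\]
\end{enumerate}
\end{theorem}
In the range of (b) we have $\bar\tau\le2\tau$. The two bounds then agree in every parameter, including the logarithm, and $d$ may be far larger than $m$. Neither bound depends on the assumed rank. The product penalty in (a) attains the rate without knowledge of $\rho(W_0)$.

The exponent has a simple informal explanation. Take $W_0=\diag(B,\theta,0,\dots,0)$ with $\theta\ll B$. The function $\lambda\rho$ has slope about $\lambda/\sqrt B$ in the redundant entries of the first row and column. Suppressing the noise there requires $\lambda\gtrsim\tau\sqrt B$. Its slope in the weak entry is about $\lambda/\sqrt\theta$, so that entry survives only if $\theta\gtrsim\lambda/\sqrt\theta$. The two requirements conflict when $\theta^3\ll B\tau^2$.

\subsection{General symmetric penalties}
The conflict persists for other radii, other symmetric penalties and other stationary points.

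\begin{theorem}
\label{thm:all}
Let $r\ge2$ and $m\ge Cd^2\ell^2(1+k\sigma^2/B^2)$. Let $t$ be an integer with $\max(s_1,s_2)\le t\le d/C$, and put $\tau_t=\nu\sqrt{\ln(d/t)}$. There is $W_0\in\WC$ such that, with probability at least $0.9$, simultaneously for all symmetric penalties, every blockwise minimizer satisfies
\[
\err(UV^\T)\ge c\min\bigl\{(B^2D\tau_t^4)^{1/3},\ t\tau_t^2,\ B^2/D\bigr\}.
\]
\end{theorem}
The penalty may thus depend on the data and on $W_0$. Fix $\sigma,B,k,r,s_1,s_2$. Taking $d\asymp m^{0.4}$ and $t\asymp d^{0.9}$ gives the lower bound $c(B^2D\tau^4)^{1/3}$ for large $m$. If instead $d$ is fixed, $t=\lfloor d/C\rfloor$ and $m$ is large, the bound becomes $c\sigma^2d/m$. At high accuracy the worst-case error is therefore at least linear in the total number of features, even when only two on each side are relevant.

With constants depending on $k$, the theorem also covers penalties containing entrywise $\ell_1$ terms; see Remark~\ref{rem:l1}. These include every combination of the three penalties considered in~\cite{Nazarov2018}, and the elastic net of~\cite{Maly2021}.

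\subsection{The penalized problem}
Global minimizers of~\eqref{eq:pen} face a second difficulty. Since $\rho$ grows as a square root, a large fit to the noise can be a better bargain than a small fit to the signal.

\begin{theorem}
\label{thm:pen}
Consider problem~\eqref{eq:pen}.
\begin{enumerate}
\item[(a)] Let $m\ge Ckd\ell$. There is $W_0\in\WC$ such that, with probability at least $0.9$, simultaneously for all $\lambda_U,\lambda_V\ge0$, every global minimizer satisfies
\[
\err(UV^\T)\ge c\min\Bigl\{\frac{\sigma^2}m(kd^2D)^{1/3},\ \frac{\sigma^2kd}{m\ell^2},\ \frac{B^2}D\Bigr\}.
\]
\item[(b)] Let $\Lambda=\sigma\sqrt\tau$ and $2\lambda_U=2\lambda_V=\lambda=C_0(\Lambda+\bar\tau\sqrt B)$, where $C_0$ is a suitable absolute constant. For every $W_0\in\WC$, with probability at least $0.9$, every global minimizer satisfies
\[
\err(UV^\T)\le C\min\bigl\{\lambda\sqrt B,\ (\lambda^4D)^{1/3}\bigr\}.
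\]
The same holds with $\Lambda=(\tau^3d\sqrt k)^{1/2}$, provided that $m\ge Ckd\ell$ and that the coordinates of a random row of $X$, and of $Y$, are $4$-wise independent uniform signs.
\end{enumerate}
\end{theorem}
The first choice of $\Lambda$ contributes $\sigma^2(D\ell/m)^{1/3}$ to the bound $(\lambda^4D)^{1/3}$. The second contributes $\ell\sigma^2(kd^2D)^{1/3}/m$, which matches the first term of (a) up to the factor $\ell$. The remaining part of $\lambda$ contributes the rate of Theorem~\ref{thm:con}(a).

For $d\asymp m/\ln^2m$ and fixed $\sigma,B,k,r,s_1,s_2$, the bound in (a) is $m^{-1/3}$ up to logarithms. On the same instance Theorem~\ref{thm:con}(a) gives $m^{-2/3}$ up to logarithms. Hence, for large $m$ and with probability at least $0.8$, no choice of $\lambda_U,\lambda_V$ gives~\eqref{eq:pen} a solution in common with~\eqref{eq:con} at the ideal radii.

\subsection{Error exponents}
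Fix $\sigma,B>0$ and $2\le r\le k$. Define the \emph{exponent} of a method as the supremum of those $\alpha$ with the following property: for some tuning and some constant $K$, the error is at most $K\ell^Km^{-\alpha}$ with probability at least $0.9$, for all $m,d,X,Y$ as in Section~\ref{sec:problem} and all $W_0\in\WC$.

\begin{corollary}
The exponents are as follows.
\begin{center}
\upshape
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
Method & $s_1,s_2$ fixed & $s_1=s_2=d$\\
\midrule
Problem~\eqref{eq:con} with ideal radii & $2/3$ & $1/2$\\
Best symmetric penalty and blockwise minimizer & $2/3$ & $1/2$\\
Global minimizers of~\eqref{eq:pen} & $1/3$ & $1/4$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:con}(a) and the first case of Theorem~\ref{thm:pen}(b) attain these values. For the converse in the first column, use Theorem~\ref{thm:all} with $d\asymp\sqrt m/\ln^2m$ and $t=\lfloor d/C\rfloor$, and Theorem~\ref{thm:pen}(a) with $d\asymp m/\ln^2m$. For the second column, make the same choices on the subclasses with $s_1=s_2\asymp m^{1/4}$ and $s_1=s_2\asymp m^{1/8}$, respectively. \qed
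\end{proof}

\section{Conclusions}
\label{sec:conclusion}
With Gaussian noise and orthogonal sign features, the $m^{-1/2}$ guarantee for constrained SGIMC improves to $m^{-2/3}$ on sparse targets. Once rank two is allowed, no symmetric penalty has a better exponent. Solving the penalized problem globally lowers the exponent to $1/3$, and replacing the sum of the two group norms by their product restores $2/3$.

Several questions remain. Theorem~\ref{thm:all} needs $m\gtrsim d^2\ln^2d$. This suffices to determine the exponent, but for larger $d$ our lower bounds cover only~\eqref{eq:con} with ideal radii and the global minimizers of~\eqref{eq:pen}. The instances behind the exponent $2/3$ have singular values of very different sizes, and we do not determine the best rate for well-conditioned targets. Finally, our lower bounds use noise, so they say nothing about the noiseless setting of~\cite{Nazarov2018}, and our upper bounds use orthogonality, which that paper does not assume.

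\clearpage
\appendix

\section{Tools for theoretical analysis}
\label{sec:tools}
Define the noise matrix, the sampling operator and the empirical norm by
\[
N=\frac\sigma m\sum_\omega\xi_\omega x_\omega y_\omega^\T,\qquad
\Sigma W=\frac1m\sum_\omega(x_\omega^\T Wy_\omega)\,x_\omega y_\omega^\T,\qquad
\|W\|_m^2=\langle W,\Sigma W\rangle .
\]
The operator $\Sigma$ has mean equal to the identity. We always write $\Delta=W-W_0$, so that
\begin{equation}
\label{eq:loss}
L(W)-L(W_0)=\tfrac12\|\Delta\|_m^2-\langle N,\Delta\rangle,\qquad -\nabla L(W)=N-\Sigma\Delta .
\end{equation}
Given the sampled rows, $N$ is centered Gaussian with covariance $\nu^2\Sigma$, and each entry has variance exactly $\nu^2$.

\begin{lemma}
\label{lem:events}
Each of (A1)--(A3) holds with probability at least $1-C/d$, and each of (A4), (A5) with probability at least $0.97$. Here $c_1$ and $C_1\ge3$ are fixed positive absolute constants.
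\begin{enumerate}
\item[(A1)] $L(W_0)\le\sigma^2$, $\|N\|_\infty\le3\tau$, and $\|\Sigma W-W\|_\infty\le4\sqrt{\ell/m}\,\|W\|_1$ for all $W$.
\item[(A2)] For a given set of $p$ positions with $m\ge Cp\ell$: every $W$ supported on this set has $\frac12\|W\|_F^2\le\|W\|_m^2\le\frac32\|W\|_F^2$.
\item[(A3)] For $m\ge Cd\ell$: $\|N\|_{\op}\le3\tau\sqrt d$.
\item[(A4)] For a given integer $1\le t\le d/C_1$: the first row and the first column of $N$ each have at least $3t$ entries of modulus at least $c_1\tau_t$.
\item[(A5)] For $m\ge Ckd\ell$, under the $4$-wise independence of Theorem~\ref{thm:pen}(b): $\|W\|_m\ge\|W\|_F/6$ whenever $\rank W\le2k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix inequalities below are from~\cite{Tropp2015}. The Gaussian and symmetrization inequalities are from~\cite{Ledoux1991}.

(A1) The first two claims follow from the $\chi^2$ and Gaussian tails. Each of the $d^4$ entries of $\Sigma$ is an average of $m$ independent signs. By Hoeffding's inequality it deviates from its mean by more than $4\sqrt{\ell/m}$ with probability at most $2d^{-8}$.

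(A2) The restrictions of $x_\omega y_\omega^\T$ are independent isotropic vectors of squared norm $p$. By the matrix Chernoff inequality, their empirical second moment matrix has an eigenvalue outside $[\frac12,\frac32]$ with probability at most $2pe^{-m/(10p)}$.

(A3) For fixed $d\times d$ matrices $A_\omega$, the norm $\|\sum\xi_\omega A_\omega\|_{\op}$ exceeds $u$ with probability at most $2de^{-u^2/(2v)}$, where $v$ is the larger of $\|\sum A_\omega A_\omega^\T\|_{\op}$ and $\|\sum A_\omega^\T A_\omega\|_{\op}$. For $N$ we have $v\le\frac32\nu^2d$, by (A2) for one column and for one row.

(A4) Condition on sampled rows that satisfy the last claim of (A1). The entries of the first column of $N$ then have correlations at most $1/2$. Form $6t$ disjoint groups of $n=\lfloor d/(6t)\rfloor$ entries. By Sudakov's minoration, the maximum of a group has mean at least $2c\nu\sqrt{\ln n}$. By Gaussian concentration, it falls below $c\nu\sqrt{\ln n}$ with probability at most $n^{-c^2/2}$. For large $C_1$ this is at most $1/200$, and $\ln n\ge\frac12\ln(d/t)$. By Markov's inequality, more than half of the groups fail with probability at most $0.01$. The first row is treated in the same way.

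(A5) Bounds of this type are known for rank-one measurements~\cite{Cai2015}. For $\|W\|_F=1$, $4$-wise independence gives $\EE(x^\T Wy)^4\le3\EE\|Wy\|_2^4\le9$, so $\EE|x^\T Wy|\ge1/3$ by H\"older's inequality. Let $\varepsilon_\omega$ be independent signs. Symmetrization, contraction and the matrix Bernstein inequality give
\begin{align*}
\EE\sup_W\Bigl(\EE|x^\T Wy|-\frac1m\sum_\omega|x_\omega^\T Wy_\omega|\Bigr)_+
&\le4\sqrt{2k}\ \EE\Bigl\|\frac1m\sum_\omega\varepsilon_\omega x_\omega y_\omega^\T\Bigr\|_{\op}\\
&\le C\sqrt{kd\ell/m},
\end{align*}
where $W$ ranges over matrices of unit Frobenius norm and rank at most $2k$. By Markov's inequality the supremum is at most $1/6$ with probability at least $0.97$. Finally, $\|W\|_m\ge m^{-1}\sum_\omega|x_\omega^\T Wy_\omega|$. \qed
\end{proof}

On (A1), the matrix $m^{-1}\sum_\omega M_\omega x_\omega y_\omega^\T=\Sigma W_0+N$ is within $4\bar\tau$ of $W_0$ in each entry, because $\|W_0\|_1\le B$. Thresholding therefore makes no error off the support of $W_0$, and an error of at most $8\bar\tau$ in each entry on it. This proves the benchmark of Section~\ref{sec:theory}.

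\subsection{Proof of Theorems~\ref{thm:con}(a) and~\ref{thm:pen}(b)}
Let $W_0\in\WC$ be supported on $S\times T$. For any $W$ put
\[
\rho=\rho(W),\qquad\rho_0=\rho(W_0),\qquad h=(\sqrt D\,\|\Delta\|_F)^{1/2},\qquad\delta=\rho-\rho_0+h .
\]
Take a factorization of $W$ with $\gn U=\gn V=\rho$. Lemma~\ref{lem:rho}(c) gives $\gn{U_S}+\gn{V_T}\ge2(\rho_0-h)$, that is, $\gn{U_{S^c}}+\gn{V_{T^c}}\le2\delta$. So $\delta\ge0$, and the part of $\Delta$ outside $S\times T$ has $\ell_1$ norm at most $2\rho\delta$. The part inside has $\ell_1$ norm at most $\min\{h^2,\rho^2+\rho_0^2\}\le(\rho+\rho_0)h$. Thus
\begin{equation}
\label{eq:cone}
\|\Delta\|_1\le(\rho+\rho_0)h+2\rho\delta .
\end{equation}

\begin{lemma}
\label{lem:oracle}
Assume (A1). Suppose that $\rho\le3\sqrt B$, $\lambda\ge120\,\bar\tau\sqrt B$ and $L(W)+\lambda\rho\le L(W_0)+\lambda\rho_0$. Then $\|\Delta\|_F^2\le C\min\{\lambda\sqrt B,(\lambda^4D)^{1/3}\}$.
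\end{lemma}
\begin{proof}
We have $\|\Delta\|_1\le10B$. By~\eqref{eq:loss} and (A1),
\[
\tfrac12\|\Delta\|_F^2\le\lambda(\rho_0-\rho)+3\tau\|\Delta\|_1+2\sqrt{\ell/m}\,\|\Delta\|_1^2\le\lambda(\rho_0-\rho)+20\bar\tau\|\Delta\|_1 .
\]
The right side is at most $3\lambda\sqrt B$. By~\eqref{eq:cone} it is also at most
\[
\lambda(h-\delta)+20\bar\tau\sqrt B\,(4h+6\delta)\le2\lambda h ,
\]
which gives $\|\Delta\|_F^{3/2}\le4\lambda D^{1/4}$. \qed
\end{proof}

\paragraph{Theorem~\ref{thm:con}(a).}
By Lemma~\ref{lem:rho}(a), $W_0$ has a feasible factorization. So a solution of~\eqref{eq:con} has $L(W)\le L(W_0)$ and $\rho\le\rho_0$. Apply Lemma~\ref{lem:oracle} with $\lambda=120\bar\tau\sqrt B$.

For the product penalty put $\mu=120\bar\tau$. Then
\[
\mu(\rho^2-\rho_0^2)\le L(W_0)-L(W)\le\langle N,\Delta\rangle\le3\tau(\rho^2+\rho_0^2),
\]
so $\rho\le3\rho_0$. Apply Lemma~\ref{lem:oracle} with $\rho_0^2$ in place of $B$ and with $\lambda=\mu(\rho+\rho_0)$, which lies between $\mu\rho_0$ and $4\mu\sqrt B$. \qed

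\paragraph{Theorem~\ref{thm:pen}(b).}
By~\eqref{eq:reduced} and Lemma~\ref{lem:oracle}, it suffices to show $\rho\le3\sqrt B$. If this fails, then
\begin{equation}
\label{eq:big}
0<\tfrac23\lambda\rho\le L(W_0)-L(W)=\langle N,\Delta\rangle-\tfrac12\|\Delta\|_m^2 .
\end{equation}
In the first case, (A1) bounds the right side by $\min\{\sigma^2,6\tau\rho^2\}\le\sqrt6\,\Lambda\rho$.

In the second case assume also (A3) and (A5). Since $\rank\Delta\le2k$, inequality~\eqref{eq:big} gives $\|\Delta\|_F^2/72\le3\tau\sqrt{2kd}\,\|\Delta\|_F$, so $\|\Delta\|_F\le C\tau\sqrt{kd}$. Moreover $\rho(\Delta)\le\rho+\rho_0\le2\rho$. Lemma~\ref{lem:rho}(d) now yields $\langle N,\Delta\rangle\le C\rho\,(\tau^3d\sqrt k)^{1/2}=C\Lambda\rho$.

In both cases~\eqref{eq:big} is contradicted when $C_0$ is large enough. \qed

\subsection{Proof of Theorems~\ref{thm:con}(b) and~\ref{thm:all}}
Let $(U,V)$ be a blockwise minimizer for a symmetric penalty $R$. Put $W=UV^\T$ and $G=-\nabla L(W)$, and let $\gamma_i$ be the rows of $GV$. Each statement about $U$ below has a counterpart for $V$, obtained by transposition.

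Convexity and symmetry of $R$ enter only through the next lemma. It is a form of the classical fact that a point and a subgradient of a symmetric convex function at that point are similarly ordered~\cite{Marshall2011}.

\begin{lemma}
\label{lem:exchange}
For every nonempty set $J$ of rows,
\[
\langle G,U_JV^\T\rangle\ge\Bigl(\frac1{|J|}\sum_{i\in J}\|\gamma_i\|_2\Bigr)\gn{U_J}.
\]
\end{lemma}
\begin{proof}
Let $\pi$ be a permutation of $J$. Form $U'$ by replacing each $u_i$, $i\in J$, with the vector of length $\|u_{\pi(i)}\|_2$ in the direction of $\gamma_i$ (in any direction if $\gamma_i=0$). Then $R(U',V)=R(U,V)$. By convexity, $R(\cdot,V)\le R(U,V)$ on the segment from $U$ to $U'$. So the derivative of the loss at $U$ along this segment is nonnegative, which reads
\[
\sum_{i\in J}\langle\gamma_i,u_i\rangle\ge\sum_{i\in J}\|\gamma_i\|_2\|u_{\pi(i)}\|_2 .
\]
The left side is $\langle G,U_JV^\T\rangle$. Average over $\pi$. \qed
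\end{proof}

Both theorems use the same target. Let $S=\{2,\dots,s_1\}$ and $T=\{2,\dots,s_2\}$, and place the flat matrix $H$ with parameters $(r-1,s_1-1,s_2-1)$ inside $S\times T$. The product of these parameters is at least $D/8$. For $0<\theta\le B/(4\sqrt D)$ set
\begin{equation}
\label{eq:target}
W_0=\tfrac B4\,e_1e_1^\T+\theta H .
\end{equation}
By Lemma~\ref{lem:rho}, $\rho(W_0)\le\sqrt B/2+(\theta\sqrt D)^{1/2}\le\sqrt B$, so $W_0\in\WC$. Write $a=\|u_1\|_2$ and $b=\|v_1\|_2$, and let $U_-$ and $V_-$ be the factors with their first rows set to zero. If $\|\Delta\|_F\le\theta/4$, then
\begin{equation}
\label{eq:ab}
ab\ge W_{11}\ge(B-\theta)/4\ge B/8 .
\end{equation}

\begin{lemma}
\label{lem:core}
Let $\|\Delta\|_F\le\theta/4$, and let $G=P+E$ with $\|P\|_\infty\le4\tau$ and $\|E\|_F\le\theta$. Suppose that for some $\zeta>0$ and some integer $t\ge\max\{s_1,s_2,6\theta^2/\zeta^2\}$:
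\begin{enumerate}
\item[(i)] the first row and the first column of $P$ each have at least $3t$ entries of modulus at least $\zeta$;
\item[(ii)] $\gn{U_-}\le\eta a$ and $\gn{V_-}\le\eta b$, where $\eta=\zeta/(64\tau)$.
\end{enumerate}
Then
\begin{equation}
\label{eq:core}
\zeta^2B\le C\bigl(\theta^3/\sqrt D+\tau\theta^2+\tau^2\theta\bigr).
\end{equation}
\end{lemma}
\begin{proof}
We first find redundant features with a large gradient. By (i), $\zeta\le4\tau$, so $\eta\le1/16$. Let $w=Vv_1/b^2$. By (ii), $\|w-e_1\|_1\le\eta$. For every $i$,
\[
\frac{\|\gamma_i\|_2}b\ge\frac{|\langle\gamma_i,v_1\rangle|}{b^2}=|(Gw)_i|\ge|P_{i1}|-\frac\zeta{16}-|(Ew)_i| .
\]
Since $\|Ew\|_2\le17\theta/16$, at most $6\theta^2/\zeta^2\le t$ indices have $|(Ew)_i|>7\zeta/16$. So at least $2t$ indices have $\|\gamma_i\|_2\ge\zeta b/2$, and at least $t$ of them exceed $s_1$. Let $J$ consist of $S$ together with $|S|$ such indices. Lemma~\ref{lem:exchange} gives
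\[
\langle G,U_JV^\T\rangle\ge\tfrac14\zeta b\,\gn{U_J}.
\]

We now bound the left side from above. On the rows $J$ the first column of $W_0$ vanishes, so the first column of $U_JV^\T$ has $\ell_1$ norm at most $\sqrt{2s_1}\,\theta/4$. The other columns have total $\ell_1$ norm at most $\eta b\gn{U_J}$. Also $\|U_JV^\T\|_F\le5\theta/4$. Hence
\[
\langle P+E,U_JV^\T\rangle\le\sqrt{2s_1}\,\tau\theta+\tfrac1{16}\zeta b\,\gn{U_J}+\tfrac54\theta^2 .
\]
Comparing the two bounds, and repeating the argument for $V$, we get
\[
\zeta b\,\gn{U_S}\le8\theta(\theta+\tau\sqrt{s_1}),\qquad\zeta a\,\gn{V_T}\le8\theta(\theta+\tau\sqrt{s_2}).
\]
Multiply these inequalities. By~\eqref{eq:ab} and Lemma~\ref{lem:flat}, the product of the left sides is at least $c\zeta^2B\theta\sqrt D$. Dividing by $\theta\sqrt D$ gives~\eqref{eq:core}. \qed
\end{proof}

In both proofs below, $\epsilon$ is a sufficiently small absolute constant. We suppose that $\|\Delta\|_F\le\theta/4$ and derive a contradiction, which shows that the error exceeds $\theta^2/16$.

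\paragraph{Theorem~\ref{thm:con}(b).}
We may assume $D\tau\le B$. Otherwise decrease $r$, and then $s_1$ and $s_2$, by one at a time towards $2$, stopping as soon as $D\le B/\tau$. This happens because $B/\tau\ge8$. Each step shrinks $\WC$ and divides $D$ by at most $3/2$. So at the end $D\ge\frac23B/\tau$ and $(B^2D\tau^4)^{1/3}\ge\frac23B\tau$.

Take~\eqref{eq:target} with $\theta=\epsilon^2(B\sqrt D\,\tau^2)^{1/3}$. Then $\theta\sqrt D\le\epsilon^2B$ and $\theta^2\le\epsilon^4B\tau$. Let $t=\lceil\sqrt m\,\rceil$. Since $t\le2d^{5/6}$, we have $t\le d/C_1$ and $\tau_t\ge\tau/3$. Assume (A1) and (A4), and put $\zeta=c_1\tau/6$. Because $D\le B/\tau\le\sqrt m$, we have $t\ge\max\{s_1,s_2,6\theta^2/\zeta^2\}$.

Feasibility gives $\gn U\gn V\le\rho(W_0)^2\le\frac B4(1+2\epsilon)^2$, while~\eqref{eq:ab} gives $ab\ge\frac B4(1-\epsilon^2)$. Therefore
\[
\Bigl(1+\frac{\gn{U_-}}a\Bigr)\Bigl(1+\frac{\gn{V_-}}b\Bigr)\le1+5\epsilon .
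\]
As $\eta=c_1/384$, condition (ii) holds.

Since $\rho(W)\le\rho(W_0)$, inequality~\eqref{eq:cone} gives $\|\Delta\|_1\le4\sqrt B\,h\le2\epsilon B\le2\epsilon\sigma$. Take $E=-\Delta$ and $P=N-(\Sigma\Delta-\Delta)$. By (A1), $\|P-N\|_\infty\le8\epsilon\tau$. So $\|P\|_\infty\le4\tau$, and (i) follows from (A4).

Now~\eqref{eq:core} gives $c_1^2\tau^2B/36\le C(\epsilon^6+\epsilon^4+\epsilon^2)\tau^2B$, which is false for small $\epsilon$. \qed

\paragraph{Theorem~\ref{thm:all}.}
Take~\eqref{eq:target} with $\theta^2$ equal to $\epsilon^2$ times the minimum in the statement. Choose the constant $C$ in the hypotheses to be at least $\max\{C_1,\epsilon^{-2}\}$. Using $t\ln(d/t)\le d$, we then have
\begin{equation}
\label{eq:range}
\theta\le\epsilon\nu\sqrt d,\qquad\nu d\ell\sqrt k\le\epsilon B,\qquad\tau_t\ge\nu .
\end{equation}
Assume (A1), (A3), (A2) for all $d^2$ positions, and (A4) for both $t$ and $\lfloor d/C_1\rfloor$. None of these events involves the penalty, and together they have probability at least $0.9$. The last one implies that the average of $|N_{i1}|$ over $i\ne1$ is at least $c_2\nu$, for an absolute constant $c_2>0$, and likewise for the first row.

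Take $P=N$, $E=-\Sigma\Delta$ and $\zeta=c_1\tau_t$. Then $\|E\|_F\le\theta$, condition (i) holds, and $6\theta^2/\zeta^2\le t$. It remains to prove (ii), now without the help of a constraint.

By (A3) and~\eqref{eq:range}, $\|G\|_{\op}\le4\tau\sqrt d\le B$. The vector with coordinates $\langle\gamma_i,u_1\rangle$ is
\[
GW^\T e_1=\tfrac B4Ne_1+\bigl(\tfrac B4Ee_1+G\Delta^\T e_1\bigr),
\]
and the term in parentheses has Euclidean norm at most $B\theta/2$. Hence
\[
\frac1{d-1}\sum_{i\ne1}\|\gamma_i\|_2\ge\frac B{4a}\Bigl(c_2\nu-\frac{2\theta}{\sqrt{d-1}}\Bigr)\ge\frac{c_2\nu B}{8a}.
\]
On the other hand, $U_-V^\T$ has rank at most $k$ and Frobenius norm at most $5\theta/4$. So by~\eqref{eq:range},
\[
\langle G,U_-V^\T\rangle\le5\tau\theta\sqrt{kd}\le5\epsilon^2\nu B/\sqrt\ell .
\]
Lemma~\ref{lem:exchange} with $J=\{2,\dots,d\}$ gives $\gn{U_-}\le40\epsilon^2a/(c_2\sqrt\ell)$. The same bound holds for $V_-$ with $b$ in place of $a$. Since $\eta\ge c_1/(64\sqrt\ell)$, condition (ii) follows.

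Finally, the choice of $\theta$ and~\eqref{eq:range} give
\[
\theta^3/\sqrt D\le\epsilon^3\tau_t^2B,\qquad
\tau\theta^2\le\nu^3d\sqrt\ell\le\epsilon\nu^2B,\qquad
\tau^2\theta\le\nu^3\ell\sqrt d\le\epsilon\nu^2B .
\]
So~\eqref{eq:core} gives $c_1^2\tau_t^2B\le3C\epsilon\tau_t^2B$, which is false for small $\epsilon$. \qed

\begin{remark}
\label{rem:l1}
Suppose that within a single row $R$ is invariant only under signed permutations of the entries. In Lemma~\ref{lem:exchange}, place the largest entry of $u_{\pi(i)}$ against the largest entry of $\gamma_i$ and match all signs. The inner product is then at least $\|\gamma_i\|_\infty\|u_{\pi(i)}\|_\infty\ge\|\gamma_i\|_2\|u_{\pi(i)}\|_2/k$, so the lemma holds with an extra factor $1/k$. Lemma~\ref{lem:core} then holds with $\eta/k$ and $Ck^2$ in place of $\eta$ and $C$. The proof of Theorem~\ref{thm:all} goes through with $\epsilon$ depending on $k$.
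\end{remark}

\subsection{Proof of Theorem~\ref{thm:pen}(a)}
Let $\theta^2$ be $\epsilon^2$ times the minimum in the statement, for a small absolute constant $\epsilon$. Let $W_0=\theta H$, with $H$ the flat matrix with parameters $(r,s_1,s_2)$. By Lemma~\ref{lem:rho}(b), $W_0\in\WC$.

Let $N'$ be $N$ with all but the first $k$ columns set to zero, and put $z=\|N'\|_F$. Assume (A1), (A3), and (A2) for these $k$ columns. Given sampled rows that satisfy (A2), $z^2$ stochastically dominates $\frac12\nu^2\chi^2_{kd}$. So $z^2\ge\nu^2kd/4$, except with probability $e^{-ckd}$. By Markov's inequality, $\|W_0\|_m^2\le20\theta^2$ with probability at least $0.95$. All these events hold together with probability at least $0.9$.

By~\eqref{eq:loss}, the gain of a matrix $W$ over the zero matrix is
\[
g(W)=L(0)-L(W)=\langle N,W\rangle+\tfrac12\|W_0\|_m^2-\tfrac12\|W-W_0\|_m^2 .
\]
By~\eqref{eq:reduced}, the product $W$ of a global minimizer maximizes $g-\lambda\rho$ over matrices of rank at most $k$. Suppose that $\|W-W_0\|_F\le\theta/4$, so that $\|W\|_F\le2\theta$. We compare $W$ with two competitors.

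The first is $Z=N'/3$, which fits the noise and has rank at most $k$. Lemma~\ref{lem:rho}(b), with parameters $(k,d,k)$, gives $\rho(Z)^2\le k\sqrt d\,z$. Since $\theta\le\epsilon\nu\sqrt{kd}/\ell$,
\begin{align*}
g(Z)&\ge\tfrac13z^2-\|Z\|_m^2-\tfrac12\|W_0\|_m^2\ge\tfrac16z^2-10\theta^2\ge\tfrac18z^2,\\
g(W)&\le10\theta^2+\langle N,W\rangle\le10\theta^2+6\tau\theta\sqrt{kd}\le\tfrac1{16}z^2 .
\end{align*}
Optimality of $W$ forces $\lambda\rho(Z)\ge z^2/16$, and therefore
\begin{equation}
\label{eq:lambda}
\lambda^2\ge\frac{z^3}{256\,k\sqrt d}\ge2^{-11}\nu^3d\sqrt k .
\end{equation}

The second competitor is the zero matrix, which gives $\lambda\rho(W)\le10\theta^2+\langle N,W\rangle$. By Lemma~\ref{lem:flat}, $\rho(W)^2\ge\theta\sqrt D/8$. By Lemma~\ref{lem:rho}(d), $\langle N,W\rangle\le\rho(W)(18\tau^2\theta\sqrt d)^{1/2}$. Hence
\[
\lambda^2\le1600\,\theta^3/\sqrt D+36\,\tau^2\theta\sqrt d\le(1600\epsilon^3+36\epsilon)\,\nu^3d\sqrt k .
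\]
For small $\epsilon$ this contradicts~\eqref{eq:lambda}. So $\err(W)>\theta^2/16$ for every $\lambda\ge0$. \qed

\end{document}
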